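\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\underline{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Universal Acceleration with H\"older Smoothness\\ in an Unknown Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal first-order methods adapt to the H\"older exponent and constant of a convex objective. They are still designed for a given norm, and the optimal rate changes polynomially with that norm. We show that knowledge of the norm is unnecessary too. For every symmetric convex domain there is a deterministic method, whose only input is the domain, that competes with the best deterministic method for \emph{every norm and every H\"older exponent at once}. On balls of UMD spaces, which include Euclidean, $\ell_p$ and Schatten-$p$ balls for $1<p<\infty$, it attains every polynomial minimax rate up to a dimension-free constant. For $p\in\{1,\infty\}$ it loses a polylogarithmic factor in the dimension, and on the $\ell_1$ ball we show that this loss is nearly optimal. The method combines a stabilized online-to-batch conversion with an online learner that controls gradient variations in all norms simultaneously. It follows that on UMD balls the classical fat-shattering dimension determines the polynomial rates at all levels of smoothness, and that the minimax rates for $\ell_q$-smooth optimization over $\ell_p$ balls, $1<p<\infty$ and $q\ge p$, have no logarithmic factors. Our results concern oracle complexity and give no bound on running time.
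\end{abstract}

\section{Introduction}

How fast a first-order method can minimize a convex function depends on the regularity of the gradient. In Euclidean space, $T$ queries give error of order $T^{-1/2}$ for Lipschitz functions and, with acceleration, of order $T^{-2}$ for smooth ones. Both are cases of H\"older smoothness,
\begin{equation}\label{eq:holder}
\nm{\nabla f(x)-\nabla f(y)}_*\le L\nm{x-y}^\nu\qquad\text{for all }x,y\in\R^d,
\end{equation}
with $\nu\in[0,1]$. Since $\nu$ and $L$ are rarely known, one wants a \emph{universal} method that is optimal whatever their values. Such methods exist \citep{Lan15,Nes15}, and they can also adapt to an unknown growth condition \citep{JTZ26}.

Condition \eqref{eq:holder} has a third parameter, the norm. It is no easier to know than the other two, and it matters as much. For example, let the domain be the Euclidean ball, and suppose that $\nabla^2f\preceq A$ for an unknown matrix $A$ whose eigenvalues are $k^{-2\zeta}$, $k=1,\dots,d$. Euclidean theory gives the rate $T^{-2}$. We will see that the optimal rate in the norm $(x^\top Ax)^{1/2}$ is $T^{-2-2\zeta}$. A given function satisfies \eqref{eq:holder} in many norms, and a fully universal method should obtain the best of the corresponding rates.

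\paragraph{Online-to-Batch Conversion.}
Online learning is the usual source of such adaptivity. One can accelerate by querying gradients at running averages of a learner's decisions \citep{Cut19,KLBC19}, provided that the learner adapts to the variation of the gradients \citep{CYL12}. \citet{ZYLZ25} carried this approach to H\"older smoothness in the Euclidean norm. They call a method \emph{weakly universal} if it adapts to $\nu\in\{0,1\}$ and \emph{strongly universal} if it adapts to all $\nu\in[0,1]$, and they propose transferring further kinds of online adaptivity to optimization.

Some adaptivity to geometry is available online. AdaGrad competes with families of quadratic norms \citep{DHS11} and has accelerated versions \citep{Kov25}. Closest to our work, \citet{FRS17} showed that the UMD (unconditional martingale differences) property of the domain governs whether regret can be bounded by the Rademacher complexity of the observed gradients. However, worst-case linear regret grows at least like $\sqrt T$, so these guarantees do not reach the faster rates that many norms allow. For known norms, this barrier was recently overcome by \citet{BGMM26} and \citet{MG26} for Lipschitz functions, and by \citet{MBGM26} for H\"older smooth ones. Their methods are built for a given pair of domain and norm, chiefly an $\ell_p$ ball and the $\ell_q$ norm, and are optimal up to logarithmic factors. We ask whether one method can be optimal for all norms.

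\paragraph{Our Contributions.}
Let $\Err(T)$ be the minimax error of deterministic methods that know the norm, $\nu$ and $L$. Let $\beta$ be the martingale constant of the domain (Definition~\ref{def:beta}). It does not depend on the unknown norm. It is at most $1$ for a Euclidean ball, and is bounded independently of the dimension for balls in a UMD space.
\begin{enumerate}
\item[(i)] We give a method whose only input is the domain. For every norm, every $\nu$ and $L$, and every $\alpha>0$, its error after $T$ queries is at most
\[
C_\alpha\,\beta^{1+\nu}\max_{1\le k\le T}(k/T)^\alpha\,\Err(k)
\]
(Theorem~\ref{thm:main}). So whenever an informed method has the rate $T^{-\alpha}$, ours has it too. On the $\ell_1$ ball, where $\beta=O(\log d)$, the factor $\beta^{1+\nu}$ is necessary up to powers of $\log\log d$ (Theorem~\ref{thm:price}).
\item[(ii)] We determine the minimax rates themselves, with results that are new even for known norms. When $\beta$ is bounded, polynomial rates are characterized up to constants by the fat-shattering dimension (Corollary~\ref{cor:fat}). For these domains and rates, this answers a question of \citet[Section~10.1.2]{Sri12}. We also remove all logarithmic factors from the solution of the $\ell_p/\ell_q$ problem of \citet{Guz15} for $1<p<\infty$ (Corollary~\ref{cor:examples}).
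\end{enumerate}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\caption{Rates for convex H\"older smooth optimization with $L=1$ in high dimension. Here $p\le q$ and $\theta=\frac1p-(\frac1q-\frac12)_+$. The methods of this paper are not computationally efficient.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Domain / norm} & \textbf{Rate} & \textbf{Adapts to} & \textbf{Reference}\\ \hline
$\ell_2$ / $\ell_2$ & $O(T^{-(1+3\nu)/2})$ & $\nu,L$ & \citet{Nes15,ZYLZ25}\\
$\ell_p$ / $\ell_q$, $\nu=0$ & $\widetilde O(T^{-\theta})$ & & \citet{BGMM26}\\
$\ell_p$ / $\ell_q$, $\nu>0$ & $\widetilde O(T^{-\nu-(1+\nu)\theta})$ & & \citet{MBGM26}\\ \hline
$\ell_p$ / $\ell_q$, $1<p<\infty$ & $\Theta(T^{-\nu-(1+\nu)\theta})$ & $\nu,L$, norm & Corollary~\ref{cor:examples}\\
UMD ball / any norm & any polynomial minimax rate & $\nu,L$, norm & Theorem~\ref{thm:main}\\ \hline
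\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and the geometric quantities. Section~\ref{sec:upper} gives the online learner and converts it into an offline method. Section~\ref{sec:optimal} proves optimality and draws the consequences, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem Setups and Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
The domain $\X\subset\R^d$ is compact and convex, has nonempty interior, and satisfies $\X=-\X$. We write $|\cdot|_\X$ for the norm whose unit ball is $\X$. The symbol $\nm\cdot$ denotes the unknown norm. It may be degenerate, that is, any nonzero seminorm, and $\nm g_*=\sup_{\nm x\le1}\ip gx$. The variables $\gamma_1,\gamma_2,\dots$ are standard Gaussians, independent of each other and of everything else. Logarithms are natural and $\log_+=\max\{\log,0\}$. Constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$. We do not optimize them.

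\subsection{Offline Optimization: Minimax Error and Universality}

Let $\F(\nm\cdot,\nu,L)$ be the class of convex $f:\R^d\to\R$ that satisfy \eqref{eq:holder} for all choices of subgradients, with $0^0=1$. We minimize $f$ over $\X$. A query at $w$ returns $f(w)$ and an arbitrary subgradient $\nabla f(w)$, and hence the tangent $f_w(x)=f(w)+\ip{\nabla f(w)}{x-w}$.

As usual in oracle complexity \citep{NY83}, a \emph{method} is any deterministic rule that maps past answers to the next query and finally to an output $\hat x\in\X$. Its error is $f(\hat x)-\min_\X f$. For $T\ge1$, let $\Err(T)$ be the infimum, over methods with $T$ queries in $\R^d$, of the worst error on $\F(\nm\cdot,\nu,L)$. These methods may depend on the norm, $\nu$, $L$ and $T$.

\begin{definition}[Norm-Free Method]
A method is \emph{norm-free} if it depends only on $\X$.
\end{definition}

We seek a norm-free method whose error is comparable to $\Err(T)$ for all $(\nm\cdot,\nu,L)$. Strong universality asks for this with the norm fixed.

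\subsection{Geometry of the Domain: Martingales}

\begin{definition}[Martingale Constant]\label{def:beta}
Let $\beta=\beta(\X)$ be the supremum of
$\E\big|\sum_{t=1}^m\gamma_t(z_{t+1}-z_t)\big|_\X$
over all $m$ and all $\X$-valued martingales $z_1,\dots,z_{m+1}$ on finite probability spaces.
\end{definition}

The following estimates are standard consequences of martingale inequalities; see Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:beta}
Always $\beta\ge\sqrt{2/\pi}$. Ellipsoids have $\beta\le1$. The $\ell_p$ ball with $1<p<\infty$ has $\beta\le\sqrt p\,\max\{p-1,\frac1{p-1}\}$. More generally, $\beta$ is bounded over the unit balls of the finite-dimensional subspaces of any UMD space, such as the Schatten class $S_p$ with $1<p<\infty$. For $d\ge3$, the $\ell_1$ and nuclear-norm balls have $\beta=O(\log d)$, and the $\ell_\infty$ and spectral-norm balls have $\beta=O(\log^{3/2}d)$.
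\end{lemma}

\subsection{Geometry of the Norm: Widths}

Two nonincreasing sequences measure the size of $\X$ in the unknown norm.

\begin{definition}[Widths]
The \emph{shattering width} $a_k$ is the supremum of the $a\ge0$ for which there are $g_1,\dots,g_k$ with $\nm{g_i}_*\le1$ and
\[
[-a,a]^k\subseteq\{(\ip{g_1}x,\dots,\ip{g_k}x):x\in\X\}.
\]
The \emph{biorthogonal width} $s_k$ is the supremum of the $s\ge0$ for which there are $g_1,\dots,g_k$ with $\nm{g_i}_*\le1$ and $v_1,\dots,v_k\in\R^d$ such that $\ip{g_i}{v_j}=s\,\mathbf 1\{i=j\}$ and $\E|\sum_j\gamma_jv_j|_\X\le1$.
\end{definition}

The sequence $a_k$ is the inverse of the fat-shattering dimension of the linear class $\{g\mapsto\ip gx:x\in\X\}$ on the dual unit ball, up to the convention for the margin. In particular $a_1=\max_{x\in\X}\nm x$. Our upper bound uses $s_k$ and our lower bound uses $a_k$. The next lemma, also proved in Appendix~\ref{app:geometry}, connects them.

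\begin{lemma}\label{lem:widths}
We have $a_1\le s_1\le3a_1$, and $s_{2k}\le3a_k$ for all $k\ge1$.
\end{lemma}

Since $s_1>0$ and $s_k=0$ for $k>d$, for each $x>0$ there is a unique $\rho(x)>0$ with
\begin{equation}\label{eq:rho}
\sum_{k\ge1}\log_+\frac{s_k}{\rho(x)}=x.
\end{equation}
The function $\rho$ is decreasing. If $s_k$ is of order $k^{-\theta}$, then $\rho(x)$ is of order $x^{-\theta}$.

\section{Norm-Free Optimization with H\"older Smoothness}\label{sec:upper}

Section~\ref{sec:online} constructs the online learner, and Section~\ref{sec:offline} turns it into an accelerated method.

\subsection{Gradient-Variation Online Learning with an Unknown Norm}\label{sec:online}

We count bad rounds instead of summing losses, which avoids the $\sqrt T$ barrier for regret. At each time $t=1,\dots,2n$, the learner plays $x_t\in\X$ and then receives an arbitrary affine function $\ell_t$, called a \emph{cut}. The play is \emph{feasible} if some $u\in\X$ has $\ell_t(u)\le0$ for all $t$. Times are grouped into $n$ rounds $(t,t+1)$ with $t$ odd.

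\begin{definition}[Deep Round]
For a round $(t,t+1)$, put $H=\ell_{t+1}-\ell_t$ and $e=\ell_{t+1}(x_{t+1})$. The round is \emph{$r$-deep} in a given norm if
\begin{equation}\label{eq:deep}
e>0,\qquad H(x_t)<e/2,\qquad r\nm{\nabla H}_*<H(x_{t+1})+e.
\end{equation}
\end{definition}

In our application both cuts are tangents of one convex function, so $H(x_t)\le0$. The norm appears only through the gradient variation $\nabla H=\nabla\ell_{t+1}-\nabla\ell_t$. This matters because H\"older smoothness controls differences of gradients, while the gradients themselves can be arbitrarily large. A method that knows the norm can exploit a large gradient by taking a steepest-descent step, but a norm-free method cannot compute that step.

\begin{theorem}\label{thm:online}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. For every $\X$ and $n$, there is a deterministic learner $\mathcal A_n$, depending only on $\X$ and $n$, such that in every feasible play and for every norm, fewer than $n/2$ rounds are $r_n$-deep, where
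\[
r_n=C_0\,\beta\,\rho(c_0n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:online} and has three steps.

First, if there is no such learner, then the adversary has a strategy that wins against every sequence of decisions. Brouwer's theorem gives a random sequence of decisions in which each $x_t$ is almost the conditional mean of the adversary's final feasible point. These means form a martingale in $\X$, so a Gaussian combination of their increments has expected size at most $\beta$.

Second, the slack of an old cut along this martingale is a nonnegative martingale. Its quadratic variation is therefore usually comparable to the square of its initial value. As a result, the matrix that pairs the gradient variations of deep rounds with the increments has, after normalization, a unit diagonal and rows of bounded length above the diagonal.

Third, such a matrix has many large singular values, whatever lies below its diagonal. Restricted invertibility turns them into biorthogonal systems, which contradict \eqref{eq:rho}. The norm is used only on a single sample path, so the adversary may even choose it after the game.

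\begin{remark}
Passing to conditional means is familiar from minimax analyses of regret \citep{AABR09,BGMM26}. The use of a fixed point to obtain deterministic forecasts follows \citet{KF08}. The idea that unconditionality of martingales replaces a sequential complexity by an empirical one is due to \citet{FRS17}. What lets us go beyond regret rates, and without logarithmic losses, is the nearly triangular structure obtained from nonnegative slacks.
\end{remark}

\subsection{Implication to Offline Convex Optimization}\label{sec:offline}

Algorithm~\ref{alg} maintains a point $y$ and a lower bound $\lb\le\min_\X f$. We call $f(y)-\lb$ the \emph{gap}. As in the stabilized conversion of \citet{Cut19}, it queries $f$ at an average of $y$ and the learner's decision. As in the accelerated level method of \citet{Lan15}, it runs in phases, each of which tries to lower $f(y)$ or raise $\lb$ by a fixed fraction of the gap. The right phase length depends on the unknown norm, so the algorithm guesses a length and doubles it whenever a phase fails. This is similar to the guess-and-check procedure of \citet{ZYLZ25}.

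\begin{algorithm}[t]
\caption{Norm-Free Accelerated Convex Optimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Domain $\X$.
\STATE Query $0$. Choose $y\in\arg\min_\X f_0$ and query $y$. Set $\lb=f_0(y)$ and $n=1$.
\WHILE{$f(y)>\lb$}
\STATE Set $\Delta=f(y)-\lb$ and $l=\lb+\Delta/2$. Start a fresh copy of $\mathcal A_n$.
\FOR{$i=1,\dots,n$}
\FOR{$t=2i-1,\,2i$}
\STATE Get $x_t$ from $\mathcal A_n$ and query $w_t=y+(x_t-y)/n$.
\STATE Send the cut $\ell_t(x)=n\,f_{w_t}\big(y+(x-y)/n\big)-(n-1)f(y)-l$.
\ENDFOR
\STATE If $\ell_{2i}(x_{2i})\le\Delta/4$, \emph{accept} the round and set $y\gets w_{2i}$.
\ENDFOR
\STATE If no $u\in\X$ satisfies $\ell_t(u)\le0$ for all $t\le2n$, set $\lb\gets l$.
\STATE If $f(y)-\lb>0.91\Delta$, the phase has \emph{failed}: set $n\gets2n$.
\ENDWHILE
\ENSURE When stopped, the point $y$ held after the last completed phase (or after line 1).
\end{algorithmic}
\end{algorithm}

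While $\Delta\ge4Ln^{-\nu}r_n^{1+\nu}$, H\"older smoothness makes every rejected round $r_n$-deep. By Theorem~\ref{thm:online}, either the cuts are then infeasible and $\lb$ rises, or at least half of the rounds are accepted and $f(y)$ falls. This gives the following rate, proved in Appendix~\ref{app:offline}.

\begin{theorem}\label{thm:offline}
For every norm, $\nu\in[0,1]$, $L>0$, $f\in\F(\nm\cdot,\nu,L)$, $\alpha>0$ and $T\ge2$, the gap of Algorithm~\ref{alg} after $T$ queries, and hence its error, is at most
\[
C_\alpha\,\frac{L}{T^\nu}\Big(\beta\max_{1\le k\le T}(k/T)^\alpha s_k\Big)^{1+\nu}.
\]
\end{theorem}

The algorithm queries only feasible points. It needs neither a budget nor a target accuracy, and its gap certifies its error.

\begin{remark}
The learner $\mathcal A_n$ is a winning strategy in a game of finite length, obtained by backward induction. We do not have an efficient implementation. In this respect our result resembles that of \citet{BGMM26}, whereas the methods of \citet{MG26} and \citet{MBGM26} run in polynomial time.
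\end{remark}

\section{Optimality in Every Norm}\label{sec:optimal}

Section~\ref{sec:main} proves a matching lower bound and deduces the main theorem. Section~\ref{sec:rates} derives minimax rates, and Section~\ref{sec:price} shows that the dependence on $\beta$ is needed.

\subsection{Lower Bound and Norm-Free Universality}\label{sec:main}

Shattering is known to give lower bounds for Lipschitz optimization \citep{Sri12}. \citet{GN15} extend lower bounds of this type to H\"older smooth functions by smoothing a maximum of affine functions, which costs a factor $(\log T)^\nu$ in $\ell_\infty$. We avoid this factor with an asymmetric smoothing. Only the \emph{future} affine pieces must be hidden from the method, so past pieces can keep exponentially small weights. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every domain, norm, $\nu\in[0,1]$, $L>0$ and $T\ge1$,
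\[
\Err(T)\ge\frac{L\,a_{T+1}^{1+\nu}}{16\,(T+1)^\nu},\qquad\text{and}\qquad \Err(1)\ge\frac{L\,a_1^{1+\nu}}{2048}.
\]
\end{theorem}

Together with Theorem~\ref{thm:offline} and Lemma~\ref{lem:widths}, this yields our main result (Appendix~\ref{app:main}).

\begin{theorem}[Norm-Free Universality]\label{thm:main}
For every norm, $\nu\in[0,1]$, $L>0$ and $f\in\F(\nm\cdot,\nu,L)$, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(i)] For all $\alpha>0$ and $T\ge2$, its error after $T$ queries is at most
\[
C_\alpha\,\beta^{1+\nu}\max_{1\le k\le T}(k/T)^\alpha\,\Err(k).
\]
\item[(ii)] If $\Err(k)\le\varepsilon$ for some $k\ge1$ and $\varepsilon>0$, then its error is at most $C\beta^{1+\nu}\varepsilon$ after $Ck\log^2(3+La_1^{1+\nu}/\varepsilon)$ queries.
\end{enumerate}
\end{theorem}

Suppose that $\Err(k)\le b_k$ for all $k$, where $k^\alpha b_k$ is nondecreasing for some $\alpha$. This covers powers of $k$, with or without logarithmic factors. Part (i) then bounds the error of the norm-free method by $C_\alpha\beta^{1+\nu}b_T$. Part (ii) applies to every other behavior of $\Err$, such as exponential decay in low dimension, at the cost of logarithmic factors in the number of queries.

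\subsection{Implication to Minimax Rates}\label{sec:rates}

The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:fat}
Let $\alpha>0$ and $A=\sup_kk^\alpha a_k$. For every $\nu\in[0,1]$,
\[
c_\alpha\,LA^{1+\nu}\;\le\;\sup_{T\ge1}T^{\nu+(1+\nu)\alpha}\,\Err(T)\;\le\;C_\alpha\,\beta^{1+\nu}LA^{1+\nu}.
\]
\end{corollary}

\citet[Section~10.1.2]{Sri12} asked whether the fat-shattering dimension bounds the oracle complexity of Lipschitz optimization from above. \citet{BGMM26} obtained a general bound in terms of the larger \emph{sequential} dimension. For polynomial rates on domains with bounded $\beta$, Corollary~\ref{cor:fat} shows that the classical dimension suffices, in every norm and up to constants.

The corollary also shows that the levels of smoothness determine one another. On such a domain, if the rate $T^{-\nu-(1+\nu)\alpha}$ is attainable for a single $\nu$, then Algorithm~\ref{alg} attains it for all $\nu$.

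\begin{corollary}\label{cor:examples}
Let $T\ge2$ and $d\ge2(T+1)$. In each of the following cases, $\Err(T)$ and the worst error of Algorithm~\ref{alg} are both $\Theta(L\,T^{-\nu-(1+\nu)\theta})$ for all $\nu\in[0,1]$.
\begin{enumerate}
\item[(i)] $\X$ is the unit $\ell_p$ ball with $1<p<\infty$, the norm is $\ell_q$ with $p\le q\le\infty$, and $\theta=\frac1p-(\frac1q-\frac12)_+$. The constants depend only on $p$.
\item[(ii)] $\X$ is the Euclidean unit ball, $\nm x^2=x^\top Ax$ for a symmetric matrix $A$ with eigenvalues $k^{-2\zeta}$, $k=1,\dots,d$, where $\zeta\ge0$, and $\theta=\frac12+\zeta$. The constants depend only on $\zeta$.
\end{enumerate}
\end{corollary}

The exponents in (i) are those found by \citet{BGMM26} and \citet{MBGM26}. What is new is that no logarithm of $d$ or $T$ remains, and that $q$, $\nu$ and $L$ need not be known. For $\nu=0$, $\zeta\le1/2$ and a known norm, the analogue of (ii) for Sobolev balls was obtained up to logarithms by \citet{BGMM26}.

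\subsection{The Price of an Unknown Norm}\label{sec:price}

On the $\ell_1$ ball, Theorem~\ref{thm:main} loses a factor $O((\log d)^{1+\nu})$. Almost all of this loss is caused by not knowing the norm (Appendix~\ref{app:price}).

\begin{theorem}\label{thm:price}
Let $\X$ be the unit $\ell_1$ ball in dimension $d\ge100$. There is $T=\Theta(\log d/\log\log d)$ with the following property. For every $\nu$ and $L$, and every method that queries only points of $\X$ and does not depend on the norm, there are a norm and an $f\in\F(\nm\cdot,\nu,L)$ for which the error after $T$ queries is at least
\[
c\,\Big(\frac{\log d}{(\log\log d)^2}\Big)^{1+\nu}\max_{1\le k\le T}(k/T)^3\,\Err(k).
\]
This holds even if the method knows $\nu$, $L$ and $T$.
\end{theorem}

Thus adaptation to the norm at a constant cost is impossible on general domains, and the exponent of $\beta$ in Theorem~\ref{thm:main}(i) cannot be lowered for methods with feasible queries.

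\section{Conclusion}\label{sec:conclusion}

On Euclidean balls and other UMD balls, one method attains the polynomial minimax rates of convex optimization for all norms and all H\"older exponents, up to constants. These rates are given by the fat-shattering dimension. The method is an online-to-batch conversion whose learner bounds the number of deep rounds in every norm.

The main remaining problem is to find a polynomial-time learner with the guarantee of Theorem~\ref{thm:online}, even on the Euclidean ball. We have not treated stochastic gradients or compared with randomized methods. We also do not know whether a bounded martingale constant is necessary on every family of domains that permits adaptation at a constant cost.

\appendix

\section{Omitted Details for Section~\ref{sec:upper}}

We first prove two lemmas, and then Theorems~\ref{thm:online} and~\ref{thm:offline}. The classical tools that we use are stated in Appendix~\ref{app:tools}.

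\subsection{Useful Lemmas for Theorem~\ref{thm:online}}

\begin{lemma}[Forecasting Lemma]\label{lem:forecast}
Let $u:\X^m\to\X$ and $\delta:\X^m\to(0,\infty)$ be arbitrary maps. There is a finitely supported random sequence $\mathbf x=(x_1,\dots,x_m)$ in $\X$ such that, with probability one,
\[
\big|x_t-\E[u(\mathbf x)\mid x_1,\dots,x_{t-1}]\big|_\X<\delta(\mathbf x)\qquad\text{for all }t\le m.
\]
\end{lemma}

\begin{proof}
We use induction on $m$; the case $m=0$ is empty. For each $\xi\in\X$, apply the induction hypothesis to $u(\xi,\cdot)$ and $\delta(\xi,\cdot)$, obtaining a finitely supported law $P_\xi$ for $(x_2,\dots,x_m)$. Let $\bar u(\xi)\in\X$ be the mean of $u(\xi,\cdot)$ under $P_\xi$. Let $\bar\delta(\xi)>0$ be the minimum of $\delta(\xi,\cdot)$ on the support of $P_\xi$.

The open balls $\{z:|z-\xi|_\X<\bar\delta(\xi)\}$ cover $\X$. Take a finite subcover with distinct centers $\xi_j$, and a continuous partition of unity $(\varphi_j)$ on $\X$ subordinate to it. By Brouwer's theorem, the map $z\mapsto\sum_j\varphi_j(z)\bar u(\xi_j)$ has a fixed point $z\in\X$.

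Let $x_1=\xi_j$ with probability $\varphi_j(z)$, and draw the remaining terms from $P_{\xi_j}$. Then $\E u(\mathbf x)=z$, and $\varphi_j(z)>0$ implies $|\xi_j-z|_\X<\bar\delta(\xi_j)\le\delta(\mathbf x)$. This is the claim for $t=1$. For $t\ge2$ it follows from the choice of $P_{\xi_j}$.
\end{proof}

\begin{lemma}[Nearly Triangular Systems]\label{lem:triangular}
Suppose that $g_1,\dots,g_m$ and $v_1,\dots,v_m$ satisfy, for all $i$,
\[
\ip{g_i}{v_i}=1,\qquad\sum_{j>i}\ip{g_i}{v_j}^2\le A^2,\qquad\nm{g_i}_*\le G,\qquad\E\Big|\sum_j\gamma_jv_j\Big|_\X\le B.
\]
Then for every $\rho>0$,
\[
\frac m{2+A^2}\le4GB\rho\,m+14\sum_{k\ge1}\log_+\frac{s_k}\rho.
\]
\end{lemma}

\begin{proof}
Let $M$ be the matrix with entries $M_{ij}=\ip{g_i}{v_j}$, with rows $M_i\in\R^m$ and singular values $\sigma_1\ge\dots\ge\sigma_m$. We bound $\sum_k\log(1+\sigma_k^2)$ from both sides.

\emph{Lower bound.} Put $Q_i=I+\sum_{j\le i}M_jM_j^\top$ and $q_i=M_i^\top Q_i^{-1}M_i$. Since $M_{ii}=1$, the Cauchy--Schwarz inequality gives $q_i\,(Q_i)_{ii}\ge1$. Moreover,
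\[
\sum_i(Q_i)_{ii}=m+\sum_{j\le i}M_{ji}^2\le m(2+A^2).
\]
Hence $\sum_iq_i\ge m/(2+A^2)$ by convexity of $x\mapsto1/x$. As in the log-determinant argument of \citet{HAK07}, $\det Q_{i-1}=(1-q_i)\det Q_i$. Therefore
\begin{equation}\label{eq:logdet}
\sum_k\log(1+\sigma_k^2)=\log\det Q_m\ge\sum_iq_i\ge\frac m{2+A^2}.
\end{equation}

\emph{Upper bound.} Fix $k$ with $\sigma_k>0$. Let $U,W\in\R^{m\times k}$ contain the first $k$ left and right singular vectors of $M$. The matrix $R_1=W\operatorname{diag}(\sigma_k/\sigma_1,\dots,\sigma_k/\sigma_k)$ has operator norm at most one, and $MR_1=\sigma_kU$.

By Lemma~\ref{lem:ri}, there is a set $J$ of at least $k/7$ rows with $U_JU_J^\top\succeq\frac k{4m}I$. So $R_2=\sqrt{k/(4m)}\,U_J^\top(U_JU_J^\top)^{-1}$ also has operator norm at most one. Let $v_j'$, $j\in J$, be the columns of $[v_1\cdots v_m]R_1R_2$. Then, using Lemma~\ref{lem:gauss} for the inequality,
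\[
\ip{g_i}{v'_j}=\sigma_k\sqrt{\tfrac k{4m}}\;\mathbf 1\{i=j\}\quad(i,j\in J),\qquad\E\Big|\sum_{j\in J}\gamma_jv'_j\Big|_\X\le B.
\]
The definition of the widths now gives $\sigma_k\le2GB\sqrt{m/k}\,s_{\lceil k/7\rceil}$. This also holds when $\sigma_k=0$.

For $x,y\ge0$ we have $\log(1+x^2y^2)\le\log(1+x^2)+2\log_+y\le x+2\log_+y$. Thus
\[
\log(1+\sigma_k^2)\le2GB\rho\sqrt{m/k}+2\log_+(s_{\lceil k/7\rceil}/\rho).
\]
Sum over $k\le m$, use $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, and compare with \eqref{eq:logdet}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
Set $A=20300$, $\kappa=1/(2+A^2)$, $C_0=128/\kappa$ and $c_0=\kappa/112$. Say that the adversary wins a play if the play is feasible and, for some norm, at least $n/2$ rounds are $r_n$-deep, with $r_n$ computed for that norm. The game has finite length and perfect information, so by backward induction one player has a winning strategy. We assume that it is the adversary and derive a contradiction.

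\paragraph{Step 1: a martingale.}
Under the winning strategy, $\ell_t$ is a function of $x_1,\dots,x_t$. For each $\mathbf x\in\X^{2n}$, choose a feasible point $u(\mathbf x)$, a norm, and a set of at least $n/2$ deep rounds that witness the win. The inequalities \eqref{eq:deep} are strict. So there is $\delta(\mathbf x)>0$ such that they remain true for these rounds, with the same cuts and norm, when each $x_t$ is moved by less than $\delta(\mathbf x)$.

Take $\mathbf x$ from Lemma~\ref{lem:forecast}, and define
\[
z_t=\E[u(\mathbf x)\mid x_1,\dots,x_{t-1}]\quad(1\le t\le2n+1),\qquad d_t=z_{t+1}-z_t.
\]
Then $(z_t)$ is an $\X$-valued martingale. On every sample path, the chosen rounds satisfy \eqref{eq:deep} with $z_t,z_{t+1}$ in place of $x_t,x_{t+1}$.

\paragraph{Step 2: a good sample path.}
For $s\ge t+1$, the cut $\ell_t$ is determined by $x_1,\dots,x_{s-1}$, so
\[
-\ell_t(z_s)=\E[-\ell_t(u(\mathbf x))\mid x_1,\dots,x_{s-1}]\ge0.
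\]
Conditionally on $x_1,\dots,x_t$, this is a nonnegative martingale in $s$ that starts at the constant $|\ell_t(z_{t+1})|$. Call time $t$ \emph{calm} if
\begin{equation}\label{eq:calm}
\Big(\sum_{s\ge t+1}\ip{\nabla\ell_t}{d_s}^2\Big)^{1/2}\le100\,|\ell_t(z_{t+1})|.
\end{equation}
By Lemma~\ref{lem:burkholder}, each of the $2n$ times fails to be calm with probability at most $0.03$. By Markov's inequality, more than $n/4$ times fail with probability at most $0.24$. By Definition~\ref{def:beta}, $\E_\gamma|\sum_t\gamma_td_t|_\X>2\beta$ with probability at most $1/2$.

Fix a sample path on which neither event occurs, together with its norm. On this path, $m\ge n/4$ of the deep rounds have both of their times calm.

\paragraph{Step 3: a nearly triangular system.}
Consider one such round $(t,t+1)$. Put $H=\ell_{t+1}-\ell_t$, $h=\nabla H$, $e=\ell_{t+1}(z_{t+1})>0$, and
\[
b=H(z_{t+1})=e+|\ell_t(z_{t+1})|,\qquad\mu=\big(\ip h{d_t}^2+\ip h{d_{t+1}}^2\big)^{1/2}.
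\]
By \eqref{eq:deep}, $\ip h{d_t}=b-H(z_t)>b/2$ and $r_n\nm h_*<2b$. Hence
\[
b<2\mu,\qquad\nm h_*\le4\mu/r_n.
\]
Since $|\ell_t(z_{t+1})|\le b$, the left side of \eqref{eq:calm} at time $t$ is at most $200\mu$. Next, $\ell_{t+1}$ is positive at $z_{t+1}$ and nonpositive at $z_{t+2}$, so
\[
|\ell_{t+1}(z_{t+2})|\le|\ip{\nabla\ell_{t+1}}{d_{t+1}}|\le|\ip h{d_{t+1}}|+|\ip{\nabla\ell_t}{d_{t+1}}|\le201\mu.
\]
Using \eqref{eq:calm} at both times and the triangle inequality, we get
\begin{equation}\label{eq:future}
\Big(\sum_{s\ge t+2}\ip h{d_s}^2\Big)^{1/2}\le200\mu+100\cdot201\mu=A\mu.
\end{equation}

Define $g=h/\mu$ and $v=\ip g{d_t}d_t+\ip g{d_{t+1}}d_{t+1}$. The two coefficients of $v$ form a Euclidean unit vector, and $\ip gv=1$. List these pairs in time order as $(g_i,v_i)_{i\le m}$. Different rounds use disjoint increments. So \eqref{eq:future} and the Cauchy--Schwarz inequality give $\sum_{j>i}\ip{g_i}{v_j}^2\le A^2$, and Lemma~\ref{lem:gauss} gives $\E|\sum_j\gamma_jv_j|_\X\le2\beta$.

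Apply Lemma~\ref{lem:triangular} with $G=4/r_n$, $B=2\beta$ and $\rho=\rho(c_0n)$. By \eqref{eq:rho} and $n\le4m$,
\[
\kappa m\le\frac{32}{C_0}\,m+14c_0n\le\frac{\kappa m}4+\frac{\kappa m}2.
\]
This is a contradiction, so the learner has a winning strategy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

Fix a norm and $f\in\F(\nm\cdot,\nu,L)$, and put $E_n=Ln^{-\nu}r_n^{1+\nu}$.

\begin{lemma}\label{lem:phase}
In Algorithm~\ref{alg}, $\lb\le\min_\X f$ at all times. The initial gap is at most $La_1^{1+\nu}$, and no phase increases the gap. A phase of length $n$ that starts with gap $\Delta\ge4E_n$ does not fail.
\end{lemma}

\begin{proof}
The initial $\lb$ is the minimum of a tangent, so it is a lower bound. The initial gap is $f(y)-f_0(y)\le La_1^{1+\nu}$ by Lemma~\ref{lem:holder}. By convexity, every cut satisfies $\ell_t(u)\le f(u)-l$ for all $u$. Thus infeasibility implies $\min_\X f>l$, and the update of $\lb$ is valid.

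Put $l'=l+\Delta/4$. If round $i$ is accepted, then
\[
f(w_{2i})-l'\le(1-1/n)(f(y)-l').
\]
At the start of the phase, $f(y)-l'=\Delta/4$. After $j$ accepted rounds, the gap is therefore at most $\frac34\Delta+\frac14(1-1/n)^j\Delta$. This is at most $\Delta$, and it is less than $0.91\Delta$ when $j\ge n/2$. If the play is infeasible, the final gap is at most $\Delta/2$.

By Theorem~\ref{thm:online}, it remains to show that a rejected round $(t,t+1)$ is $r_n$-deep when $\Delta\ge4E_n$. Rejection means $e>\Delta/4\ge E_n$. Write $w=w_t$ and $w'=w_{t+1}$. Both cuts use the same $y$, so
\[
H(x_t)=n\big(f_{w'}(w)-f(w)\big)\le0,\qquad H(x_{t+1})=n\big(f(w')-f_w(w')\big),
\]
and $\nabla H=\nabla f(w')-\nabla f(w)$. Lemma~\ref{lem:holder} with $s=r_n/n$ gives
\[
r_n\nm{\nabla H}_*\le H(x_{t+1})+E_n<H(x_{t+1})+e.
\]
All three conditions in \eqref{eq:deep} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
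The statement for $\alpha=1$ implies it for $\alpha<1$, so assume $\alpha\ge1$. Let $b=\max_{k\le T}(k/T)^\alpha s_k$. Then $s_k\le b\max\{1,(T/k)^\alpha\}$ for all $k$. For $0<x\le T$,
\[
\sum_k\log_+\frac{s_k}{b(T/x)^\alpha}\le\alpha\sum_{k\le x}\log\frac xk\le\alpha x,
\]
so $\rho(\alpha x)\le b(T/x)^\alpha$. Take $x=c_0n/\alpha$ and put $\omega=2\alpha+1$. For $E=C_\alpha L(\beta b)^{1+\nu}T^{-\nu}$ with $C_\alpha$ large enough, we obtain
\[
4E_n\le E\,(T/n)^\omega\quad(1\le n\le T),\qquad La_1^{1+\nu}\le E\,T^\omega.
\]
The second inequality uses $a_1\le s_1\le bT^\alpha$ and $\beta\ge\sqrt{2/\pi}$.

A length $n\ge2$ is reached only after a phase of length $n/2$ fails. By Lemma~\ref{lem:phase}, whenever a length $n\le2T$ is first reached, the gap is at most $E(2T/n)^\omega$. Each phase that does not fail multiplies the gap by at most $0.91<\exp(-1/11)$. Hence, for $n\le T$, at most $2+11\omega\log(2T/n)$ phases of length $n$ start with gap above $E$. Each costs $2n$ queries.

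Let $\eta\in(0,1)$ be a small constant depending only on $\alpha$. If $\eta T<1$, the initial gap is already at most $E\eta^{-\omega}$. Otherwise, the initialization and all phases of length at most $\eta T$ that start with gap above $E$ together cost at most
\[
2+\sum_{n=2^j\le\eta T}2n\big(2+11\omega\log(2T/n)\big)\le C\omega\,\eta\log(2/\eta)\,T\le T
\]
queries. So within $T$ queries, either the gap drops to $E$ or a length in $(\eta T,2\eta T]$ is reached. In both cases the gap is at most $E(2/\eta)^\omega$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:optimal}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[Smoothing a Resisting Oracle]\label{lem:smooth}
Let $N\ge2$ and $a>0$. Suppose that a rule assigns to each possible sequence $x_1,\dots,x_N$ affine functions $p_1,\dots,p_N$, where $p_t$ depends only on $x_1,\dots,x_t$, such that
\[
p_s(x_t)\le p_t(x_t)\ \text{ for }s>t,\qquad p_N(x_N)\ge a,\qquad\min_{u\in\X}\max_tp_t(u)\le0.
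\]
Then for every $\nu$, $L$ and every method with $N-1$ queries, there is a function $f$ on which its error is at least $La^{1+\nu}/(16N^\nu)$. This function belongs to $\F(\nm\cdot,\nu,L)$ for every norm in which the resulting $p_t$ all satisfy $\nm{\nabla p_t}_*\le1$.
\end{lemma}

\begin{proof}
Let $\tau=a/(2N)$. Define $\phi(s)=s$ for $s\ge0$ and $\phi(s)=\tau(\exp(s/\tau)-1)$ for $s\le0$. This function is convex and continuously differentiable, with
\[
\phi'(s)=\exp(\min\{s,0\}/\tau),\qquad\max\{s,-\tau\}\le\phi(s)\le\max\{s,0\}.
\]
Set $\Phi_N=p_N$ and $\Phi_t=\Phi_{t+1}+\phi(p_t-\Phi_{t+1})$ for $t<N$, and let $f=L\tau^\nu\Phi_1/4$. The map $(p,q)\mapsto q+\phi(p-q)$ is convex and nondecreasing in each argument, so each $\Phi_t$ is convex. Also,
\begin{equation}\label{eq:sandwich}
\Phi_{t+1}-\tau\le\Phi_t\le\max_{s\ge t}p_s\qquad(t<N).
\end{equation}

\emph{Consistency.} For $t<N$, the hypothesis gives $\Phi_{t+1}(x_t)\le p_t(x_t)$. So $\Phi_t$ and $p_t$ have the same value and gradient at $x_t$. By the chain rule, $f(x_t)$ and $\nabla f(x_t)$ are determined by $x_t$ and $p_1,\dots,p_t$. We can therefore answer the queries $x_1,\dots,x_{N-1}$ as they arrive, and take $x_N$ to be the output. By \eqref{eq:sandwich}, $\Phi_1(x_N)\ge a-N\tau=a/2$, while $\min_\X\Phi_1\le0$. The error is at least $L\tau^\nu a/8\ge La^{1+\nu}/(16N^\nu)$.

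\emph{Smoothness.} Put $\pi_t=\phi'(p_t-\Phi_{t+1})\in(0,1]$. Then
\[
\nabla\Phi_t=\pi_t\nabla p_t+(1-\pi_t)\nabla\Phi_{t+1},
\]
so $\nm{\nabla\Phi_t}_*\le1$. Restrict these functions to a line with direction $v$, where they are Lipschitz, and denote derivatives along the line by dots. The formula for $\phi'$ gives $|\dot\pi_t|\le2\pi_t\nm v/\tau$ almost everywhere. Writing $G_t=\nabla\Phi_t$, we get
\[
\nm{\dot G_t}_*\le2|\dot\pi_t|+(1-\pi_t)\nm{\dot G_{t+1}}_*\le\pi_t\,\frac{4\nm v}\tau+(1-\pi_t)\nm{\dot G_{t+1}}_*.
\]
Since $\dot G_N=0$, backward induction gives $\nm{\dot G_1}_*\le4\nm v/\tau$. Consequently
\[
\nm{\nabla\Phi_1(x)-\nabla\Phi_1(y)}_*\le\min\{2,\,4\nm{x-y}/\tau\}\le4\tau^{-\nu}\nm{x-y}^\nu,
\]
and $f\in\F(\nm\cdot,\nu,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=T+1$ and $0<a<a_N$, and take $g_1,\dots,g_N$ from the definition of $a_N$. We use the classical rule of \citet{NY83}. Given $x_t$, choose an unused index $i$ and a sign $\epsilon$ that maximize $\epsilon\ip{g_i}{x_t}$, and set $p_t(x)=a+\epsilon\ip{g_i}x$. The first two conditions of Lemma~\ref{lem:smooth} follow from this choice. The third holds because the image of $\X$ contains all vertices of $[-a,a]^N$. Letting $a\to a_N$ proves the first bound.

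For the second bound, put $a=a_1$. Choose a linear function $y(x)=\ip gx$ with $\nm g_*\le1$ that maps $\X$ onto $[-a,a]$, with its sign chosen so that $y(x_1)\ge0$. Set
\[
p_1=y+\frac a2,\qquad p_2=\frac a8+\frac\epsilon2\Big(y+\frac{3a}4\Big),
\]
where $\epsilon\in\{\pm1\}$ is chosen so that $p_2(x_2)\ge a/8$. Then $p_2(x_1)\le(y(x_1)+a)/2\le p_1(x_1)$. Both functions are nonpositive at a point of $\X$ with $y=-(3+\epsilon)a/4$. Apply Lemma~\ref{lem:smooth} with $N=2$ and margin $a/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) For $j\ge1$, let $k(j)=\max\{1,\lfloor j/2\rfloor-1\}$, so that $j/5\le k(j)\le j$. Lemma~\ref{lem:widths} and Theorem~\ref{thm:lower} give
\[
Lj^{-\nu}s_j^{1+\nu}\le C\,\Err(k(j)),
\]
using the first bound of that theorem for $j\ge4$ and the second for $j\le3$. Hence, for $j\le T$,
\[
\frac L{T^\nu}\big((j/T)^\alpha s_j\big)^{1+\nu}\le(j/T)^\alpha\,Lj^{-\nu}s_j^{1+\nu}\le C\,5^\alpha\,(k(j)/T)^\alpha\,\Err(k(j)).
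\]
The claim follows from Theorem~\ref{thm:offline}.

(ii) Let $\Lambda=\log(3+La_1^{1+\nu}/\varepsilon)$ and $\rho_0=3\big(16\varepsilon(k+1)^\nu/L\big)^{1/(1+\nu)}$. Lemma~\ref{lem:widths} and Theorem~\ref{thm:lower} give $s_{2k+2}\le\rho_0$ and $\log_+(s_1/\rho_0)\le\Lambda$. Therefore $\sum_j\log_+(s_j/\rho_0)\le3k\Lambda$.

Put $n_0=\lceil3k\Lambda/c_0\rceil\ge k+1$. For all $n\ge n_0$ we have $\rho(c_0n)\le\rho_0$, and so
\[
4E_n\le\varepsilon':=64\,(3C_0\beta)^{1+\nu}\varepsilon.
\]
By Lemma~\ref{lem:phase}, while the gap exceeds $\varepsilon'$, no phase of length at least $n_0$ fails. During this time all lengths are below $2n_0$, and the failed phases cost at most $4n_0$ queries in total. Since $\varepsilon'\ge\varepsilon$ and the initial gap is at most $La_1^{1+\nu}$, there are at most $1+11\Lambda$ other phases. The total is $O(n_0\Lambda)=O(k\Lambda^2)$ queries.
\end{proof}

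\subsection{Proofs of Corollaries~\ref{cor:fat} and~\ref{cor:examples}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
For the lower bound, apply Theorem~\ref{thm:lower} with $T=k-1\ge k/2$ when $k\ge2$, and use its second bound when $k=1$. For the upper bound, Lemma~\ref{lem:widths} gives $s_k\le3^{1+\alpha}Ak^{-\alpha}$, so Theorem~\ref{thm:offline} covers $T\ge2$. Finally, returning a minimizer of one tangent shows that $\Err(1)\le La_1^{1+\nu}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By Theorems~\ref{thm:offline} and~\ref{thm:lower} and Lemma~\ref{lem:beta}, it suffices to show that $s_k=O(k^{-\theta})$ for $k\le d$ and $a_k=\Omega(k^{-\theta})$ for $k\le d/2$. Shattering in $\ell_p$ spaces was studied by \citet{MS04}; we give direct arguments.

\emph{Upper bounds.} Take $(g_i,v_i)$ and $s$ as in the definition of $s_k$. Let $V=[v_1\cdots v_k]$, and let $\xi_j$ be the Euclidean length of its $j$th row. In case (ii), work in an eigenbasis of $A$ and put $p=2$. Jensen's inequality gives $\sqrt{2/\pi}\,\nm\xi_p\le\E\nm{V\gamma}_p\le1$, so $\nm\xi_p\le2$.

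For a set $J$ of $\lfloor k/2\rfloor$ rows, let $P$ be the orthogonal projection of $\R^k$ onto the complement of their span. The rows of $VP$ in $J$ vanish, and the others have length at most $\xi_j$. Writing $v'_i$ for the columns of $VP$, we have
\begin{equation}\label{eq:trace}
\frac{sk}2\le s\operatorname{tr}P=\sum_i\ip{g_i}{v'_i}\le\sum_i\nm{v'_i}.
\end{equation}

In case (i), let $J$ index the largest entries of $\xi$. The other entries are at most $2(k/2)^{-1/p}$, so $\nm{\xi_{J^c}}_q\le2(k/2)^{1/q-1/p}$. By H\"older's inequality,
\[
\sum_i\nm{v'_i}_q\le k^{1-1/q}\Big(\sum_{i,j}|(VP)_{ji}|^q\Big)^{1/q}\le k^{1-1/q+(1/q-1/2)_+}\nm{\xi_{J^c}}_q,
\]
with the usual reading for $q=\infty$. Together with \eqref{eq:trace}, this gives $s\le8k^{-\theta}$.

In case (ii), let $J$ index the largest eigenvalues. Then $\sum_i\nm{v'_i}\le(k/2)^{-\zeta}\sqrt k\,\nm\xi_2$, so $s\le2^{2+\zeta}k^{-\theta}$.

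\emph{Lower bounds.} In case (i), the first $k$ coordinate functionals give $a_k\ge k^{-1/p}$, which suffices for $q\ge2$. For $q<2$, take a power of two $m\in[k,2k)$ and $k$ rows $h_i$ of a Hadamard matrix of order $m$. Put $g_i=m^{1/q-1}h_i$, which has dual norm one. For $y\in[-1,1]^k$, the point $x=m^{-1/p-1/2}\sum_iy_ih_i$ satisfies $\nm x_p\le m^{1/p-1/2}\nm x_2\le1$ and $\ip{g_i}x=m^{-\theta}y_i$. So $a_k\ge(2k)^{-\theta}$.

In case (ii), the first $k$ coordinate functionals multiplied by $k^{-\zeta}$ have dual norm at most one. They give $a_k\ge k^{-1/2-\zeta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

\begin{proof}
Let $N\ge2$ be the largest integer with $(5N)^N\le d$. Put $T=N-1$ and $m=5N$.

\paragraph{Methods that do not know the norm.}
Let $I_0=\{1,\dots,d\}$. Given $x_t\in\X$, let $I_t$ consist of the $m^{N-t}$ indices of $I_{t-1}$ where $|x_t(j)|$ is smallest. Then $\sum_{j\in I_t}|x_t(j)|\le1/m$. Define
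\[
p_t(x)=1-\frac{2t}m-\sum_{j\in I_t}x(j),\qquad\nm x=\max_{1\le t\le N}\Big|\sum_{j\in I_t}x(j)\Big|.
\]
For $s>t$ we have $p_s(x_t)\le1-(2t+1)/m\le p_t(x_t)$. Also $p_N(x_N)\ge2/5$, and all $p_t$ are negative at the coordinate vector indexed by $I_N$. The method does not depend on the norm, so we may choose the norm after the interaction. Lemma~\ref{lem:smooth} gives $f\in\F(\nm\cdot,\nu,L)$ with error at least $L/(100N^\nu)$.

\paragraph{Widths of this norm.}
Put $J_t=I_t\setminus I_{t+1}$ for $0\le t\le N$, where $I_{N+1}=\emptyset$. The dual unit ball is the absolutely convex hull of the indicators of $I_1,\dots,I_N$. So each $g$ in it has a constant value $g[t]$ on $J_t$, with $g[0]=0$ and $\sum_t|g[t]-g[t-1]|\le1$.

Suppose that $g_1,\dots,g_k$ witness the width $a$. Then
\[
\max_t\Big|\sum_i\lambda_ig_i[t]\Big|\ge a\nm\lambda_1\qquad\text{for all }\lambda\in\R^k.
\]
Let $V(t)=\sum_i\sum_{1\le s\le t}|g_i[s]-g_i[s-1]|\in[0,k]$, and group the indices $t$ by the value of $\lfloor V(t)/2\rfloor$. In each group other than that of $t=0$, choose one $t$ and impose $\sum_i\lambda_ig_i[t]=0$. These are at most $k/2$ equations, so an extreme point of their solution set in $[-1,1]^k$ has $\nm\lambda_1\ge k/2$. For this $\lambda$, the sum $\sum_i\lambda_ig_i[t]$ vanishes somewhere in each group and varies by at most $2$ within a group. Hence $a_k\le4/k$, and $s_k\le36/k$ by Lemma~\ref{lem:widths}.

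\paragraph{Methods that know the norm.}
Let $f\in\F(\nm\cdot,\nu,L)$, and query $c=\nabla f(0)$. All subgradients of $f-\ip c\cdot$ have finite dual norm, so this function depends only on the sums of $x$ over the sets $J_t$. Within each $J_t$, move the positive mass of $x$ to a coordinate where $c$ is smallest, and the negative mass to one where $c$ is largest. This increases neither $f(x)$ nor $\nm x_1$.

It therefore suffices to minimize over the $\ell_1$ ball on at most $2N+2$ known coordinates. Its martingale constant is $O(\log N)$, and its widths are at most those of $\X$. Theorem~\ref{thm:offline} with $\alpha=1$ gives
\[
\Err(k)\le CL(\log N)^{1+\nu}k^{-1-2\nu}
\]
for $k\ge3$. The same bound holds for $k\le2$, since $\Err(1)\le La_1^{1+\nu}=L$. Thus $\max_{k\le T}(k/T)^3\Err(k)\le CL(\log N)^{1+\nu}N^{-1-2\nu}$. The error $L/(100N^\nu)$ is at least $c(N/\log N)^{1+\nu}$ times this quantity, and $N=\Theta(\log d/\log\log d)$.
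\end{proof}

\section{Supporting Lemmas}

\subsection{Classical Tools}\label{app:tools}

\begin{lemma}[\citealp{Bur73,Bur88}]\label{lem:burkholder}
Let $Y_0,\dots,Y_m$ be a real martingale and $S=(\sum_t(Y_t-Y_{t-1})^2)^{1/2}$. Then $\lambda\Pr(S>\lambda)\le3\,\E|Y_m|$ for all $\lambda>0$. In particular, if $Y$ is nonnegative and $Y_0$ is constant, then $\Pr(S>100Y_0)\le0.03$. Moreover, for $1<p<\infty$,
\[
(\E S^p)^{1/p}\le\max\{p-1,\tfrac1{p-1}\}\,(\E|Y_m|^p)^{1/p}.
\]
\end{lemma}

\begin{lemma}[Restricted Invertibility]\label{lem:ri}
If $U\in\R^{m\times k}$ has orthonormal columns, then some set $J$ of at least $k/7$ rows satisfies $U_JU_J^\top\succeq\frac k{4m}I$.
\end{lemma}

\begin{proof}
For each $\epsilon\in(0,1)$, the version of the Bourgain--Tzafriri theorem proved by \citet{SS12} gives $\lfloor\epsilon^2k\rfloor$ rows whose Gram matrix has smallest eigenvalue at least $(1-\epsilon)^2k/m$. For $k\ge4$, take $\epsilon=1/2$ and note that $\lfloor k/4\rfloor\ge k/7$. For $k\le3$, take the longest row, whose squared length is at least $k/m$.
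\end{proof}

\begin{lemma}[Gaussian Contraction]\label{lem:gauss}
If a matrix $R$ has Euclidean operator norm at most one, then $\E|VR\gamma'|_\X\le\E|V\gamma|_\X$ for every matrix $V$ and standard Gaussian vectors $\gamma,\gamma'$ of matching dimensions.
\end{lemma}

\begin{proof}
The vector $\gamma$ has the law of $R\gamma'$ plus an independent centered Gaussian with covariance $I-RR^\top$. Apply Jensen's inequality to the second summand.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $f\in\F(\nm\cdot,\nu,L)$. For all $w,w'\in\R^d$ and $s>0$, we have $f(w')-f_w(w')\le L\nm{w'-w}^{1+\nu}$ and
\[
s\nm{\nabla f(w')-\nabla f(w)}_*\le f(w')-f_w(w')+Ls^{1+\nu}.
\]
\end{lemma}

\begin{proof}
By convexity, $f(w')-f_w(w')\le\ip{\nabla f(w')-\nabla f(w)}{w'-w}$, and \eqref{eq:holder} gives the first claim. For $\nm v\le s$, it follows that $f_w(w'+v)\le f(w'+v)\le f_{w'}(w'+v)+Ls^{1+\nu}$. Rearrange and take the supremum over $v$.
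\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:beta} and~\ref{lem:widths}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
A single step from $0$ to $\pm x$, with $|x|_\X=1$, shows that $\beta\ge\E|\gamma_1|=\sqrt{2/\pi}$. For ellipsoids, orthogonality of martingale increments gives $\beta\le1$. For the $\ell_p$ ball, let $S_j$ be the square function of the $j$th coordinate. Then
\[
\E\Big\|\sum_t\gamma_t(z_{t+1}-z_t)\Big\|_p^p=\E|\gamma_1|^p\sum_j\E S_j^p.
\]
The stated bound follows from Lemma~\ref{lem:burkholder} and $(\E|\gamma_1|^p)^{1/p}\le\sqrt p$.

In a UMD space, by definition, changing the signs of martingale increments changes the $L_2$ norm of their sum by a bounded factor. Such a space has finite cotype, so its Gaussian and Rademacher averages are equivalent \citep{HNVW}. These two facts bound $\beta$. For $S_p$, the sign-change constant in $L_p$ is $O(p^2/(p-1))$ \citep{Ran02}, and the two averages differ by a factor $O(\sqrt p)$ by the noncommutative Khintchine inequalities \citep{LP91}. Finally, the norms with $p=1$ and $p=\infty$ are within an absolute factor of those with $p=1+1/\log d$ and $p=1+\log d$, respectively.
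\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
The definitions give $s_1=\sqrt{\pi/2}\,a_1$. Now take $(g_i,v_i)_{i\le2k}$ and $s$ as in the definition of $s_{2k}$. For independent uniform signs $\epsilon_j$, Jensen's inequality gives $\E|\sum_j\epsilon_jv_j|_\X\le\sqrt{\pi/2}<3/2$. So at least $2^{2k-1}$ sign vectors satisfy $\frac13\sum_j\epsilon_jv_j\in\X$.

This number exceeds $\sum_{i<k}\binom{2k}i$. By the Sauer--Shelah lemma \citep{Sau72}, these sign vectors realize every pattern on some set of $k$ coordinates. The image of $\X$ under the corresponding $k$ functionals contains every vertex of $[-s/3,s/3]^k$, and by convexity it contains the whole cube. Hence $a_k\ge s_{2k}/3$.
\end{proof}

\end{document}
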